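# A Conservation Law for Accuracy: Well-Conditioned Kernel Regression Classifies at Most $O(n)$ Orthogonal Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ridge regression (KRR) with $n$ samples can fit only $O(n)$ orthogonal functions in mean squared error. This says nothing about classification, where only the sign of the prediction counts. We prove the corresponding law for accuracy. Let $L$ bound the ratio of the largest diagonal entry of the regularized kernel matrix to its smallest eigenvalue. For any fixed kernel, any input distribution and any orthonormal family of $\pm1$-valued targets, KRR beats chance by a fixed amount $\gamma$ on at most $(2L)^{C_\gamma}n$ of the targets. No assumption on margins, eigenvalue decay or eigenfunctions is needed. We also show that:

1. the law follows from an invariance principle: over a larger family of targets, the prediction at a test point is distributed almost as if the labels were coin flips;
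2. polynomial dependence on $L$ is necessary, and an ill-conditioned kernel can classify $n^{4/3-o(1)}$ orthonormal targets with vanishing error; and
3. for bounded $L$, KRR with the best kernel needs $\Theta\big(\binom ds\big)$ samples to classify $s$-sparse parities, whether the goal is 51% or 99% accuracy.

## 1 Introduction

The eigenlearning framework of Simon, Dickens, Karkada and DeWeese (2023) rests on a conservation law. The *learnability* of a target $f$ is its expected inner product with the KRR predictor $\hat f$, and the learnabilities of an orthonormal basis sum to at most the number of samples $n$. This is a quantitative no-free-lunch theorem: a kernel can favor about $n$ orthogonal functions and no more.

KRR and infinitely wide networks are often used as classifiers, and there the law gives no guarantee. A predictor can have negligible inner product with its target and still have the right sign almost everywhere. Nor does it help that $\hat f$ lies in an $n$-dimensional space. Signs of functions from a space of dimension $N^{o(1)}$ approximate almost all of the $N=2^d$ parities on $d$ bits.

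Here we show that the law nevertheless holds for accuracy, provided KRR is well conditioned. It suffices that the ridge be a constant fraction of $\sup_xK(x,x)$, which in the usual per-sample normalization means a ridge of order $1/n$ or larger. Ridgeless regression is covered when the smallest eigenvalue of the kernel matrix is comparable to its diagonal. Under this one condition, every fixed kernel is close to chance on all but $O(n)$ members of any orthonormal family of binary targets.

The condition cannot be dropped. If $L$ measures the conditioning, then for large $L$ and $n\ge L$, the largest number of orthonormal binary targets that KRR can classify at a fixed accuracy is $n\cdot L^{\Theta(1)}$. Conditioning has no such effect on the budget for squared error.

Section 2 fixes notation. Section 3 states the conservation law and its converse, and Section 4 gives the invariance principle behind it. Section 5 contains three applications and Section 6 concludes. Proofs of the main results are in the appendices.

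### 1.1 Related work

Lower bounds valid for every kernel are well developed for squared loss (Warmuth & Vishwanathan, 2005; Kamath et al., 2020; Hsu, 2021; Simon et al., 2023). Daniely & Malach (2020) treat hinge loss under a norm bound. None of these bounds on a surrogate loss implies a bound on zero-one error.

For zero-one error, Ben-David et al. (2002) show by counting that hard classes exist, and Forster (2002) bounds the dimension needed to represent orthogonal functions with no errors at all. Kamath et al. (2020) allow errors and show that strong explicit dimension bounds then meet a barrier in circuit complexity. For the class of all parities, such bounds are false (Alman & Williams, 2017; Bindua et al., 2026). We avoid both obstacles by using how KRR responds to the deletion of a sample, instead of the dimension of its hypothesis space.

Other results concern particular kernels. Wei et al. (2019) prove a quadratic lower bound for a two-layer neural tangent kernel (NTK) on an XOR-type problem. Muthukumar et al. (2021) show that least squares can classify well while failing at regression. That unlearned modes act like noise is known for the test risk, under concentration assumptions on the eigenfunctions (Mei et al., 2022; Misiakiewicz & Saeed, 2024). To our knowledge, no published result gives a linear zero-one lower bound for an arbitrary well-conditioned kernel and an arbitrary orthonormal family.

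Our proof borrows several tools. The split of a linear form into heavy and light coordinates, and band-limited smoothing, come from work on fooling threshold functions (Diakonikolas et al., 2010a,b). The differential equation for a characteristic function is due to Tikhomirov (1980), and perturbing one sample at a time is in the spirit of Chatterjee (2008). Our counterexample uses the polynomial approximation of parity from Aspnes et al. (1994) and Alman & Williams (2017).

## 2 Preliminaries and notation

Training inputs $\mathcal D=(x_1,\dots,x_n)$ and a test input $x$ are drawn i.i.d. from an arbitrary distribution $p$. The positive semidefinite kernel $K$ and the ridge $\delta\ge0$ are fixed in advance. They may depend on $n$, on $p$ and on the family of targets, but not on $\mathcal D$. The KRR prediction for a target $f$ is

$$\hat f(x)=\sum_{a=1}^n w_af(x_a),\qquad w=A^{-1}\big(K(x,x_a)\big)_{a\le n},\qquad A=\big(K(x_a,x_b)\big)_{a,b\le n}+\delta I .$$

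If $A$ is singular, any convention may be used. A *binary orthonormal family* is a set of $\pm1$-valued functions that are orthonormal in $L^2(p)$.

### 2.1 Regular datasets

For $L\ge1$, call $\mathcal D$ **$L$-regular** if $A$ is invertible and

$$\max_aA_{aa}\le L\,\lambda_{\min}(A).$$

Let $p_L$ be the probability that $\mathcal D$ is not $L$-regular. Regularity is much weaker than a bounded condition number, since the top eigenvalue of $A$ may be of order $n$ times its diagonal.

## 3 Accuracy and its conservation law

Define the *advantage* of KRR on a binary target by

$$\mathcal A(f)=\mathbb E_{\mathcal D,x}\big[f(x)\operatorname{sign}\hat f(x)\big].$$

With ties broken by a coin, the expected test accuracy is $(1+\mathcal A(f))/2$. Removing the sign from this definition gives learnability. We first record some elementary facts; proofs are in Appendix A.

**Proposition 1.**

(a) *Every subset of an $L$-regular dataset is $L$-regular.*

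(b) *If $K(x,x)\le K_{\max}$ for all $x$ and $\delta>0$, then every dataset is $L$-regular with $L=1+K_{\max}/\delta$.*

(c) *For every binary orthonormal family of size $N$, there are a kernel and a ridge for which all datasets are $2$-regular and every member has $\mathcal A(f)\ge1-2N/n$.*

By (c), well-conditioned KRR can classify any chosen family whose size is a small multiple of $n$. Our main result is that it cannot do much more.

> **Theorem 2 (Conservation of accuracy).** *For every $\gamma\in(0,1)$ there is a constant $C_\gamma$, depending only on $\gamma$, such that the following holds for all $p$, $K$, $\delta$, $n\ge1$ and $L\ge1$. In any binary orthonormal family $\mathcal F$,*
> $$\#\{f\in\mathcal F:\ \mathcal A(f)>\gamma+p_L\}\;<\;(2L)^{C_\gamma}\,n .$$
> *The same bound holds if $\operatorname{sign}$ is replaced by any nondecreasing readout $\Phi:\mathbb R\to[-1,1]$. The readout may depend on $x$, on $\mathcal D$ and on independent randomness, but not on the target.*

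The constant is large: the proof gives $C_\gamma=\exp(O(\gamma^{-4}\log(2/\gamma)))$. The dependence on $n$ is optimal by Proposition 1(c). The next theorem, proved in Appendix C, shows that a power of $L$ must also appear.

**Theorem 3 (Ill-conditioning enlarges the budget).** *Fix $\epsilon>0$. For all sufficiently large $L$ and all $n\ge L$, there are a distribution on a finite set, a kernel and a ridge $\delta>0$ such that every dataset is $L$-regular, and some binary orthonormal family has at least $L^{1/21}n$ members with $\mathcal A(f)\ge1-\epsilon$.*

*If $L$ is unrestricted, the family can have $n^{4/3-o(1)}$ members, each with $\mathcal A(f)=1-o(1)$ as $n\to\infty$.*

## 4 Theory

Theorem 2 follows from a description of the whole distribution of the prediction. Fix $x$ and $\mathcal D$, and draw $f$ uniformly from a binary orthonormal family $\mathcal F$ of size $N$. We compare the pair $(f(x),\hat f(x))$ with the pair obtained when all labels are independent uniform signs $\xi_a$. Define

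$$\operatorname{disc}(x,\mathcal D)=\max_{s=\pm1}\ \sup_{c\in\mathbb R}\Big|\Pr_f\big[f(x)=s,\ \hat f(x)\le c\big]-\tfrac12\Pr_\xi\Big[\sum_aw_a\xi_a\le c\Big]\Big| .$$

### 4.1 The invariance principle

> **Theorem 4 (Most targets look like noise).** *For every $\gamma\in(0,1)$ there is a constant $C'_\gamma$, depending only on $\gamma$, such that if $N\ge(2L)^{C'_\gamma}n$, then*
> $$\mathbb E_{x,\mathcal D}\big[\mathbf 1\{\mathcal D\text{ is }L\text{-regular}\}\operatorname{disc}(x,\mathcal D)\big]\le\gamma .$$

**Sketch of proof.** Orthogonality makes the label of a sample nearly uncorrelated, over $f$, with anything computed without that sample. The difficulty is that each weight $w_a$ depends on all the samples. Regularity gives two controls on this dependence. First, deleting a sample of small weight changes all the weights only a little. Second, if a group of samples carries large weight, then some member still carries weight when the rest of the group is deleted.

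The second fact lets us rebuild any small set of heavy samples one at a time, with few choices at each step. It follows that their labels are nearly independent. For the light samples, the two facts together give a central limit theorem that holds jointly with the heavy labels. The full proof is in Appendix B.

### 4.2 Interpretation

The true labels are far from independent. They carry at most $\log_2N$ bits in total. For parities with $N\ll n^3$, the test label is typically the product of some three training labels. Theorem 4 says that the weights of well-conditioned KRR cannot single out such relations. The theorem is also free of scale, so it applies when predictions are exponentially small and no margin argument is available.

The kernel of Theorem 3 defeats the second control above. It extracts information only from pairs of samples that fall in the same small cell, and nearly ignores either member of a pair when the other is absent.

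## 5 Vignettes

### 5.1 Sparse parities

The parities of $s$ out of $d$ uniform bits form a binary orthonormal family of size $\binom ds$. Fix $L\ge2$ and a desired advantage in $(0,1)$, and consider all kernels and ridges with $p_L=0$. By Theorem 2 and Proposition 1(c), the smallest sample size at which one of them attains that advantage on every $s$-sparse parity is

$$n=\Theta\Big(\tbinom ds\Big),$$

with constants independent of $d$ and $s$. If the kernel is invariant under permutations of coordinates, all these parities have the same advantage, so the lower bound applies to each one separately.

For $s=2$, Glasgow (2024) shows that SGD on a two-layer ReLU network reaches vanishing error with $d\operatorname{polylog}d$ samples. Feature learning is therefore separated from every well-conditioned KRR classifier in accuracy itself.

### 5.2 Wide networks without a ridge

An infinitely wide network in the NTK regime, trained to convergence on squared loss, predicts

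$$f_0(x)+\sum_aw_a\big(f(x_a)-f_0(x_a)\big),$$

where $w$ is the ridgeless weight vector and $f_0$ is the function at initialization (Jacot et al., 2018; Lee et al., 2019). The terms containing $f_0$ do not depend on the target and can be absorbed into the readout. Theorem 2 thus applies to any architecture whose NTK matrix is regular with high probability.

Here is a sufficient condition on the uniform hypercube $\{\pm1\}^d$. Let

$$K(x,x')=K'(x,x')+\sum_j\kappa_j(x\cdot x'/d)^j ,$$

where $K'$ is any kernel with diagonal at most $1$. Suppose the $\kappa_j\ge0$ are fixed and summable, and infinitely many are nonzero. Let $n\le d^s$ with $s$ fixed, and pick $j>3s$ with $\kappa_j>0$.

By Hoeffding's inequality, with probability $1-o(1)$ all pairs $a\ne b$ satisfy $|x_a\cdot x_b|/d\le d^{-1/3}$. Every term of $K$ is positive semidefinite, so Gershgorin's theorem applied to the $j$-th term gives

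$$\lambda_{\min}(A)\ge\delta+\kappa_j(1-nd^{-j/3}).$$

Hence $p_L=o(1)$ for a constant $L$, at every $\delta\ge0$.

### 5.3 Clipping, calibration and noise

One might hope to evade the law of Simon et al. by clipping $\hat f$, passing it through a sigmoid, or rescaling it by a predictive variance. If the result lies in $[-1,1]$, each of these is a readout allowed in Theorem 2. Since

$$\mathbb E\big(f-\Phi(\hat f)\big)^2\ge1-2\,\mathbb E\big[f\,\Phi(\hat f)\big],$$

the squared error remains at least $1-2\gamma-2p_L$ on all but $(2L)^{C_\gamma}n$ targets. Additive label noise $\eta$ that is independent of the target only shifts the prediction by $\sum_aw_a\eta_a$, so it is covered too.

## 6 Conclusions

For well-conditioned KRR, the budget of $O(n)$ orthogonal binary targets governs classification as well as regression, for every fixed kernel and every input distribution. Ill-conditioning enlarges the classification budget by a polynomial factor.

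We have not determined the best dependence on $\gamma$ or the best exponent of $L$. Our results also do not cover early stopping, other training losses, or kernels fitted to the training set.

## Appendix A. Proofs: accuracy and its conservation law

**Proof of Proposition 1.** Passing to a principal submatrix cannot lower the smallest eigenvalue or raise the largest diagonal entry. This gives (a). Part (b) follows from $A\succeq\delta I$.

For (c), take $K(x,x')=N^{-1}\sum_{f\in\mathcal F}f(x)f(x')$. As $\delta\to\infty$,

$$\frac{N\delta}{n}\hat f(x)\to\frac Nn\sum_aK(x,x_a)f(x_a).$$

Given $x$, the limit has mean $f(x)$ and variance at most $N/n$. By Chebyshev's inequality, it has the sign of $f(x)$ with probability at least $1-N/n$. The kernel and the labels take finitely many values, so some finite $\delta\ge1$ preserves every nonzero sign of the limit. By (b), all datasets are then $2$-regular. ∎

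**Proof of Theorem 2 from Theorem 4.** Fix $x$, $\mathcal D$ and the readout, and let $f$ be uniform on a finite binary orthonormal family. For every $c\le\infty$,

$$\big|\mathbb E_f[f(x)\mathbf 1\{\hat f(x)\le c\}]\big|\le2\operatorname{disc}.$$

On the finitely many values of $\hat f(x)$, we can write $\Phi=\alpha_\infty-\sum_c\alpha_c\mathbf 1\{\cdot\le c\}$ with $|\alpha_\infty|\le1$, $\alpha_c\ge0$ and $\sum_c\alpha_c\le2$. Hence $|\mathbb E_f[f(x)\Phi(\hat f(x))]|\le6\operatorname{disc}$.

Take $C_\gamma=C'_{\gamma/6}$. Every finite subfamily with at least $(2L)^{C_\gamma}n$ members then has average advantage at most $\gamma+p_L$. So its members cannot all exceed that value. ∎

## Appendix B. Proofs: the invariance principle

### B.1 Conventions

For $h:\mathcal F\to\mathbb C$, write $\langle h\rangle=N^{-1}\sum_fh(f)$ and $\|h\|^2=\langle|h|^2\rangle$. The Euclidean norm is $\|\cdot\|_2$. We regard labels as functions on $\mathcal F$:

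$$y_a(f)=f(x_a),\qquad y_0(f)=f(x),\qquad y_S=\prod_{a\in S}y_a .$$

Orthogonality enters only through the following fact. If $h$ does not depend on $x_a$, then

$$\mathbb E_{x_a}|\langle y_ah\rangle|^2=\|h\|^2/N.\tag{1}$$

Fix an integer $k\ge2$, to be chosen at the end, and put $m=56k$. The letter $C$ denotes an absolute constant. The letter $P$ denotes a quantity $(2kL)^C$. Both may change from line to line.

A superscript $R\subseteq[n]$ means that a quantity is computed after deleting the samples in $R$, with vectors padded by zeros. Thus $w^a$ does not depend on $x_a$.

On a dataset that is not $L$-regular, all quantities built from its weights are set to zero and all lists are empty. Deterministic claims below concern regular datasets, whose subsets are regular by Proposition 1(a).

### B.2 Deleting samples

**Lemma 5.** *Let $w=A^{-1}r$ for any vector $r$, and put $q_{ab}=(A^{-1})_{ab}/(A^{-1})_{aa}$ and $q_a=(q_{ab})_b$. Then*

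$$\|w-w^R\|_2\le\sqrt{L|R|}\,\|w_R\|_2,\tag{2}$$

$$\|w_R\|_2^2\le L^2\sum_{a\in R}\big(w_a^{R\setminus a}\big)^2,\tag{3}$$

$$w-w^a=w_aq_a,\qquad\|q_a\|_2^2\le L.\tag{4}$$

*For distinct $a,b,c$,*

$$q_a-q_a^b=q_{ab}\,q_b^a,\qquad q_{ab}^2\le L^2\big((q_{ab}^c)^2+(q_{ac}^b)^2\big).\tag{5}$$

*Proof.* Let $\lambda=\lambda_{\min}(A)$. The vector $w^R$ minimizes $(z-w)^\top A(z-w)$ subject to $z_R=0$. Comparing it with the vector obtained by zeroing $w_R$ gives

$$\lambda\|w-w^R\|_2^2\le w_R^\top A_{RR}w_R\le|R|L\lambda\|w_R\|_2^2,$$

which is (2).

Eliminating the variables outside $R$ gives a system $Bw_R=\tilde r$. The Schur complement $B$ satisfies $B\succeq\lambda I$ and $B_{aa}\le L\lambda$. The same elimination after deleting $R\setminus a$ gives $B_{aa}w_a^{R\setminus a}=\tilde r_a$. Now (3) follows from $\lambda\|w_R\|_2\le\|\tilde r\|_2$.

The vector $A(w-w^a)$ is supported on coordinate $a$, so $w-w^a=w_aq_a$. Taking $w$ to be the $a$-th unit vector in (2) gives $\|q_a\|_2^2\le L$.

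Finally, $(q_{ab})_{b\ne a}$ solves the system on $\mathcal D\setminus a$ with right-hand side $(-A_{ba})_{b\ne a}$. Applying (4) and (3) to that system gives (5). ∎

### B.3 Measuring the importance of a sample

From now on, $w$ is the KRR weight vector at $x$. Define

$$\sigma=k^{-1/2}\min_{|S|\le k}\|w_{S^c}\|_2,\qquad\mu_a=\min(w_a^2/\sigma^2,1),\qquad\nu_b=\sum_a\mu_aq_{ab}^2 .$$

If $\sigma=0$, set $\mu_a=\mathbf 1\{w_a\ne0\}$. The scale $\sigma$ is a $1$-Lipschitz function of $w$. Separating the $k$ largest weights shows that $\sum_a\mu_a\le2k$. Hence $\sum_b\nu_b\le2kL$. Also $\nu_b\ge\mu_b$, because $q_{bb}=1$.

If $\sigma>0$, then $\sum_a\mu_a\ge k$. Indeed, either the $k$ largest weights all have size at least $\sigma$, or all the others are smaller than $\sigma$ and contribute exactly $k$.

**Lemma 6.** *For nonempty $R$ and distinct $b,c$,*

$$\max_{a\in R}\mu_a\le4L^3|R|^2\max_{a\in R}\mu_a^{R\setminus a},\tag{6}$$

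$$\sum_a(\mu_a-8\mu_a^b)_+\le8kL\,\mu_b,\tag{7}$$

$$\nu_b\le P\,(\nu_b^c+\nu_c^b).\tag{8}$$

*Proof.* For (6), we may assume $z=\|w_R\|_2>0$. By (3), some $a\in R$ has $|w_a^{R\setminus a}|\ge z/(L\sqrt{|R|})$. By (2), $\sigma^{R\setminus a}\le2\sqrt{L|R|}\max(\sigma,z)$. Therefore

$$\mu_a^{R\setminus a}\ge\frac{z^2}{4L^3|R|^2\max(\sigma,z)^2}.$$

Since $z^2/\max(\sigma,z)^2\ge\max_{a\in R}\mu_a$, this proves (6).

Inequality (7) is immediate if $w_b=0$ or $\mu_b\ge1/(4L)$. Otherwise $\sigma>0$ and $w_b^2=\mu_b\sigma^2$, and (2) gives $\sigma^b\le2\sigma$. Then (4) gives $\mu_a\le8\mu_a^b+2\mu_bq_{ba}^2$. Sum this over $a$.

For (8), the terms $a\in\{b,c\}$ contribute at most $L(\mu_b+\mu_c)$ to $\nu_b$. For the other terms, use (5). By (7),

$$\sum_{a\notin\{b,c\}}\mu_a(q_{ab}^c)^2\le8\nu_b^c+8kL^2\mu_c ,$$

and the same holds with $b$ and $c$ exchanged. Finally, (6) gives $\mu_b+\mu_c\le P(\mu_b^c+\mu_c^b)\le P(\nu_b^c+\nu_c^b)$. ∎

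### B.4 Label correlations and residuals

Let $Y_a=\sum_bq_{ab}y_b$, which is the leave-one-out residual at $x_a$. Define

$$\pi_b=\sum_{c\ne b}\langle y_by_c\rangle^2,\qquad\Pi=\sum_b\nu_b\pi_b,\qquad\Upsilon=\sum_a\mu_a\|Y_a\|^2 .$$

**Lemma 7.** *If $N\ge16n$, then $\mathbb E\Pi\le Pn/N$ and $\mathbb E\Upsilon\le P$.*

*Proof.* By (8) and symmetry, $\Pi\le P\sum_c\sum_{b\ne c}\nu_b^c\langle y_by_c\rangle^2$. The coefficient $\nu_b^c$ does not depend on $x_c$, so (1) gives the first bound.

By (5), $Y_a=Y_a^b+q_{ab}Y_b^a$ for $b\ne a$. Therefore

$$\|Y_a\|^2=\langle y_aY_a\rangle+\sum_{b\ne a}q_{ab}\langle y_bY_a^b\rangle+\sum_{b\ne a}q_{ab}^2\langle y_bY_b^a\rangle .$$

By Cauchy–Schwarz, both $|\langle y_bY_b\rangle|$ and $|\langle y_bY_b^a\rangle|$ are at most $\sqrt{L(1+\pi_b)}$. Hence

$$\|Y_a\|^2\le L+\sum_{b\ne a}\langle y_bY_a^b\rangle^2+\sqrt L\sum_bq_{ab}^2(1+\pi_b).$$

Multiply by $\mu_a$ and sum over $a$. In the middle term, use (7) and the bound $\langle y_bY_a^b\rangle^2\le L\pi_b$. This yields

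$$\Upsilon\le P(1+\Pi)+8\sum_b\sum_{a\ne b}\mu_a^b\langle y_bY_a^b\rangle^2 .$$

Let $e_j$ be the value of $\mathbb E\Upsilon$ with $j\le n$ samples. By (1), $e_j\le P+8(j/N)e_{j-1}\le P+e_{j-1}/2$. Since $e_0=0$, the second bound follows. ∎

We record one consequence of the definition of $\Pi$. On the set $B_\tau=\{c:\nu_c\ge\tau^2/24\}$, the Gram matrix $(\langle y_by_c\rangle)$ differs from the identity by at most $\sqrt{24\Pi}/\tau$ in Frobenius norm. So for any real coefficients $\alpha_c$,

$$\Big\|\sum_{c\in B_\tau}\alpha_cy_c\Big\|^2\le\big(1+5\sqrt\Pi/\tau\big)\|\alpha\|_2^2.\tag{9}$$

### B.5 Heavy samples have nearly independent labels

For $\rho\in(0,1]$, let $\operatorname{Cor}_\rho$ be the maximum of $|\langle gy_S\rangle|$ over $g\in\{1,y_0\}$ and $S\subseteq\{a:\mu_a\ge\rho^2/4\}$ with $|S|\le m$. The pair $(g,S)=(1,\emptyset)$ is excluded.

**Lemma 8.** $\mathbb E\operatorname{Cor}_\rho\le(P/\rho)^m\sqrt{n/N}$.

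*Proof.* Take such a set $S$, of size $j\ge1$. Apply (6) with $R=S$ to select $a_1$, then with $R=S\setminus a_1$ to select $a_2$, and so on. The resulting ordering satisfies

$$\mu_{a_i}^{\{a_{i+1},\dots,a_j\}}\ge\frac{\rho^2}{16L^3m^2}\qquad(1\le i\le j).$$

Now read the ordering backwards. Given $a_{i+1},\dots,a_j$, there are at most $Q=32kL^3m^2/\rho^2$ possibilities for $a_i$. For $i<j$, these possibilities do not depend on $x_{a_j}$.

Thus $S\setminus a_j$ belongs to a list of at most $Q^m$ sets that is determined by $x$ and $\mathcal D\setminus a_j$. Sum (1) over $a_j$, over this list and over $g$. Adding $\mathbb E\langle y_0\rangle^2=1/N$ for the empty set gives $\mathbb E\operatorname{Cor}_\rho^2\le(1+2nQ^m)/N$. ∎

### B.6 Light samples contribute a Gaussian

Fix $\rho\in(0,1]$ and $0<\tau\le\rho/(16L)$. Let $\psi$ be the odd function that equals $z$ on $[0,\tau]$, equals $2\tau-z$ on $[\tau,2\tau]$, and vanishes beyond $2\tau$. It is $1$-Lipschitz. For a scale $t>0$, put

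$$u=w/t,\qquad v_a=\psi(u_a),\qquad V=\sum_av_ay_a .$$

When samples are deleted, $t$ is held fixed.

**Lemma 9.** *If $0<\sigma\le9t/4$, then*

$$\Delta:=\sum_{b:\,|u_b|\le1}\|V-V^b\|^2\le P\big(1+\Upsilon+\sqrt\Pi/\tau\big).$$

*Proof.* We have $\min(u_b^2,1)\le6\mu_b$ for every $b$. Fix $b$ with $|u_b|\le1$. By (4),

$$V-V^b=u_bY_b+\sum_c\alpha_cy_c,\qquad|\alpha_c|\le2|u_bq_{bc}| .$$

Moreover, $\alpha_c=0$ unless $|u_c|>\tau/2$ or $|u_bq_{bc}|>\tau/2$. Either inequality implies $c\in B_\tau$. By (9),

$$\|V-V^b\|^2\le2u_b^2\|Y_b\|^2+8Lu_b^2\big(1+5\sqrt\Pi/\tau\big).$$

Summing over $b$ proves the lemma. ∎

When $\sigma>0$, now let $t$ be the integer power of two with $t\le\sigma<2t$. Then $\mu_a\le\min(u_a^2,1)\le4\mu_a$, so

$$k\le\sum_a\min(u_a^2,1)\le8k.\tag{10}$$

Call $(g,S)$ *admissible* if $g\in\{1,y_0\}$, $S\subseteq\{a:|u_a|\ge\rho\}$ and $|S|\le m$. Define

$$\operatorname{Err}_{\rho,\tau}=\max_{(g,S)\text{ admissible}}\int_{-1}^1\Big|\langle gy_Se^{i\theta V}\rangle-e^{-\theta^2\|v\|_2^2/2}\langle gy_S\rangle\Big|\,\frac{d\theta}{|\theta|},$$

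and set it to zero when $\sigma=0$.

**Lemma 10.** *If $n/N\le\tau^2$, then $\mathbb E\operatorname{Err}_{\rho,\tau}\le(P/\rho)^m\tau$.*

*Proof.* The hypothesis implies $N\ge16n$, so Lemma 7 applies.

*Step 1: a differential equation.* Fix an admissible pair and $|\theta|\le1$. Put

$$h=gy_Se^{i\theta V},\qquad h^R=gy_Se^{i\theta V^R},\qquad\phi(\theta)=\langle h\rangle .$$

Then $\phi'(\theta)=i\sum_av_a\langle y_ah\rangle$.

Let $T=\{a:|u_a|<4\sqrt L\tau\}$. If $v_a\ne0$, then $|u_a|<2\tau$, and (4) gives

$$V-V^a=v_ay_a+\sum_{b\in T\setminus a}d_{ab}y_b,\qquad|d_{ab}|\le|u_aq_{ab}| .$$

No $b\notin T$ appears, because for such $b$ both $|u_b|$ and $|u_b^a|$ are at least $2\tau$.

Write $h=h^ae^{i\theta(V-V^a)}$ and expand the exponential to first order. Using $y_a^2=1$ and $|\langle h\rangle-\langle h^a\rangle|\le\|V-V^a\|$, we obtain

$$\begin{aligned}\big|\phi'+\theta\|v\|_2^2\phi\big|\le{}&\sum_a|v_a|\,|\langle y_ah^a\rangle|+\sum_{a\ne b\in T}u_a^2|q_{ab}|\,|\langle y_ay_bh^a\rangle|\\&+\sum_av_a^2\|V-V^a\|+\sum_a|v_a|\,\|V-V^a\|^2 .\end{aligned}$$

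Since $|v_a|\le\tau$ and $\|v\|_2^2\le8k$, the second line is at most $P\tau(1+\Delta)$.

Apply Cauchy–Schwarz to both sums in the first line. The double sum is at most

$$\sqrt{8kL}\,\Big(\sum_{a\ne b\in T}u_a^2|\langle y_ay_bh^a\rangle|^2\Big)^{1/2}.$$

Split $h^a=h^{ab}+(h^a-h^{ab})$. For the first part, (6) gives $u_a^2\le P(\mu_a^b+\mu_b^a)$, and $\langle y_ay_bh^{ab}\rangle$ is symmetric in $a$ and $b$. For the second part, use $u_a^2\le1$. Therefore

$$\big|\phi'+\theta\|v\|_2^2\phi\big|\le P\Big(\tau(1+\Delta)+\sqrt{X_1+X_2+X_3}\Big),\tag{11}$$

where

$$X_1=\sum_{a\in T}|\langle y_ah^a\rangle|^2,\qquad X_2=\sum_{a\in T}\sum_{b\ne a}\mu_b^a|\langle y_ay_bh^{ab}\rangle|^2,$$

$$X_3=\sum_{a\in T}\sum_{b\ne a}|\langle y_ay_b(h^a-h^{ab})\rangle|^2 .$$

*Step 2: removing the dependence on $x_a$.* We would like to apply (1) in $x_a$, but $t$ and $S$ depend on $x_a$. To handle this, attach to each regular dataset the list of all triples $(t',g',S')$ such that:

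- $t'$ is a power of two with $3/4\le\sigma/t'\le9/4$;
- $g'\in\{1,y_0\}$;
- $S'\subseteq\{b:\mu_b\ge\rho^2/9\}$ and $|S'|\le m$.

This list has at most $\ell=4(19k/\rho^2)^m$ entries.

For $a\in T$, we have $a\notin S$ and $\|u-u^a\|_2\le4L\tau\le\rho/4$. Hence $3/4\le\sigma^a/t\le9/4$, and $|u_b^a|\ge3\rho/4$ for all $b\in S$. So $(t,g,S)$ is on the list of $\mathcal D\setminus a$.

Bound each $X_i$ by extending its outer sum to all $a\in[n]$ and to all triples on the list of $\mathcal D\setminus a$. Call the result $\bar X_i$. It does not depend on the admissible pair, and (1) applies to each of its terms. Thus

$$\mathbb E\bar X_1\le\ell n/N,\qquad\mathbb E\bar X_2\le2k\ell n/N .$$

For $\bar X_3$, consider a listed triple. At most $12k$ indices $b$ have $|u_b^a|>1$, and each of them has $\|h^a-h^{ab}\|^2\le4$. Lemma 9, applied to $\mathcal D\setminus a$, handles the other indices. Hence

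$$\sum_{b\ne a}\|h^a-h^{ab}\|^2\le P\big(1+\Upsilon^a+\sqrt{\Pi^a}/\tau\big).$$

By Lemma 7 and $n/N\le\tau^2$, the right side has expectation at most $P$. So $\mathbb E\bar X_3\le P\ell n/N$. For the same reason, $\mathbb E\Delta\le P$.

*Step 3: integration.* Let $\varepsilon(\theta)$ be the maximum of the left side of (11) over admissible pairs. We have shown that $\mathbb E\varepsilon(\theta)\le P\sqrt\ell\,\tau$ for each $\theta$. Solving the differential inequality gives

$$\big|\phi(\theta)-e^{-\theta^2\|v\|_2^2/2}\phi(0)\big|\le\Big|\int_0^\theta\varepsilon(s)\,ds\Big| .$$

Divide by $|\theta|$, integrate over $[-1,1]$ and take expectations. ∎

### B.7 Proof of Theorem 4

**Thresholds.** Let $J=8k^2$, $\rho_0=1$ and

$$\rho_{j+1}=\big(\rho_j/(2kL)\big)^{C_1k},$$

where $C_1$ is a large absolute constant. Assume $n/N\le\rho_J^4$. For $0\le j<J$, put $\mathcal R_j=\operatorname{Cor}_{\rho_j}+\operatorname{Err}_{\rho_j,\rho_{j+1}}$, and define

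$$\mathcal R=\sum_{j<J}(8k/\rho_j)^m\,\mathcal R_j .$$

By Lemmas 8 and 10, the $j$-th summand has expectation at most $(P/\rho_j)^{2m}\rho_{j+1}$. This is at most $k^{-3}$ when $C_1$ is large. Together with Lemma 7, this gives

$$\mathbb E\mathcal R\le8/k,\qquad\mathbb E\sqrt\Pi/\rho_J\le1.\tag{12}$$

Let $\xi_0,\dots,\xi_n$ be independent uniform signs. Put $\tilde g=1$ when $g=1$, and $\tilde g=\xi_0$ when $g=y_0$. Since $\mathbf 1\{y_0=s\}=(1+sy_0)/2$,

$$\operatorname{disc}\le\max_{g\in\{1,y_0\}}\sup_c\Big|\langle g\,\mathbf 1\{w\cdot y\le c\}\rangle-\mathbb E_\xi\big[\tilde g\,\mathbf 1\{w\cdot\xi\le c\}\big]\Big|.\tag{13}$$

If $\sigma=0$, the indicator depends on at most $k$ labels, each with $\mu_a=1$. Expanding it in monomials gives $\operatorname{disc}\le2^k\operatorname{Cor}_1\le\mathcal R$. From now on, fix $x$ and a regular $\mathcal D$ with $\sigma>0$.

**Splitting the sum.** By (10), some $j<J$ satisfies

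$$\sum_{a:\ \rho_{j+1}<|u_a|<\rho_j}u_a^2\le1/k .$$

Take $\rho=\rho_j$ and $\tau=\rho_{j+1}$. Write $u\cdot y=Z_1+Z_2+Z_3+V$, where

$$Z_1=\sum_{|u_a|>1}u_ay_a,\qquad Z_2=\sum_{\rho\le|u_a|\le1}u_ay_a,\qquad Z_3=\sum_{\tau<|u_a|<\rho}(u_a-v_a)y_a .$$

The sum $Z_1$ has at most $8k$ terms. The coefficients of $Z_2$ have squared Euclidean norm at most $8k$ and $\ell^1$ norm at most $8k/\rho$. By (9),

$$\|Z_3\|\le k^{-1/2}\big(1+5\sqrt\Pi/\rho_J\big).$$

Let $\tilde Z_i$ denote the same sums with $\xi$ in place of $y$. Let $G\sim\mathcal N(0,\|v\|_2^2)$ be independent of $\xi$.

**Smooth test functions.** Let $\mathcal B$ be the class of functions $\varphi$ with $|\varphi|\le1$ and

$$\varphi'(z)=\tfrac12\int_{-1}^1\beta(\theta)e^{i\theta z}\,d\theta\quad\text{for some }\beta\text{ with }|\beta|\le1 .$$

This class is closed under shifts and differentiation. Its members satisfy

$$\varphi(z)-\varphi(0)=\tfrac12\int_{-1}^1\beta(\theta)\,\frac{e^{i\theta z}-1}{i\theta}\,d\theta .$$

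So for every admissible pair and every $\varphi\in\mathcal B$,

$$\big|\langle gy_S\varphi(V)\rangle-\mathbb E[\tilde g\,\xi_S\,\varphi(G)]\big|\le\mathcal R_j.\tag{14}$$

By Taylor's theorem,

$$\Big|\varphi(Z_1+Z_2+V)-\sum_{i<48k}\varphi^{(i)}(Z_1+V)\frac{Z_2^i}{i!}\Big|\le\frac{Z_2^{48k}}{(48k)!}.$$

Split $\varphi^{(i)}(Z_1+V)$ according to the at most $2^{8k}$ sign patterns of the labels in $Z_1$. The indicator of a pattern is a polynomial whose coefficients have $\ell^1$ norm $1$. The Taylor sum is therefore a combination of terms $y_S\tilde\varphi(V)$ with $\tilde\varphi\in\mathcal B$ and $(g,S)$ admissible. Its coefficients have total size at most $e\,2^{8k}(8k/\rho)^{48k}$.

For the remainder, we have $\langle Z_2^{48k}\rangle\le\mathbb E\tilde Z_2^{48k}+(8k/\rho)^{48k}\mathcal R_j$. Comparison with Gaussian moments gives

$$\frac{\mathbb E\tilde Z_2^{48k}}{(48k)!}\le\frac{(4k)^{24k}}{(24k)!}\le(e/6)^{24k}\le2^{-k}.$$

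Expand $\varphi(\tilde Z_1+\tilde Z_2+G)$ in the same way and apply (14) term by term. We get

$$\big|\langle g\varphi(Z_1+Z_2+V)\rangle-\mathbb E[\tilde g\varphi(\tilde Z_1+\tilde Z_2+G)]\big|\le2^{1-k}+\mathcal R .$$

Lindeberg's replacement of $G$ by $v\cdot\xi$ costs at most $C\sum_a|v_a|^3\le Ck\tau\le Ck^{-1/2}$. Restoring $Z_3$ and $\tilde Z_3$ costs at most $\|Z_3\|+k^{-1/2}$. Hence, for all $\varphi\in\mathcal B$,

$$\big|\langle g\varphi(u\cdot y)\rangle-\mathbb E[\tilde g\varphi(u\cdot\xi)]\big|\le Ck^{-1/2}\big(1+\sqrt\Pi/\rho_J\big)+\mathcal R.\tag{15}$$

**Removing the smoothing.** Fix an even Schwartz probability density $\omega$ whose Fourier transform is supported in $[-1,1]$. The functions

$$\varphi_0=\omega*\mathbf 1_{(-\infty,0]},\qquad\varphi_1=\omega*(1+z^2)^{-1}$$

belong to $\mathcal B$. They satisfy $|\mathbf 1_{(-\infty,0]}-\varphi_0|\le C\varphi_1$ and $\varphi_1(z)\le C/(1+z^2)$.

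By (10), either at least $k/2$ of the $u_a$ exceed $1$ in size, or the remaining ones have squared norm at least $k/2$. In the first case apply the Littlewood–Offord bound of Erdős (1945), and in the second apply the Berry–Esseen theorem. Either way, $u\cdot\xi$ falls in any given unit interval with probability at most $Ck^{-1/2}$. Hence $\mathbb E\varphi_1(u\cdot\xi-c)\le Ck^{-1/2}$ for every $c$.

Apply (15) to shifts of $\varphi_0$ and, with $g=1$, to shifts of $\varphi_1$. Then (13) gives

$$\operatorname{disc}\le Ck^{-1/2}\big(1+\sqrt\Pi/\rho_J\big)+C\mathcal R .$$

By (12), the expectation in Theorem 4 is at most $Ck^{-1/2}$. Choose $k$ of order $\gamma^{-2}$ so that this is at most $\gamma$. By induction, $\rho_J^{-1}\le(2kL)^{(2C_1k)^J}$. So the assumption $n/N\le\rho_J^4$ follows from $N\ge(2L)^{C'_\gamma}n$, with

$$C'_\gamma=4(1+\log_2k)(2C_1k)^{8k^2}.\qquad∎$$

## Appendix C. Proofs: ill-conditioned kernels

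This appendix proves Theorem 3 and uses its own notation. Let $d\to\infty$ and $q=2^d$. For $z,v\in\{0,1\}^d$, put $\chi_z(v)=(-1)^{z\cdot v}$, where $z\cdot v$ is the integer inner product.

### C.1 Approximating parities

Let $h=\lceil d^{2/3}\rceil$, let $J=\{j\in\{0,1\}^d:|j|\le2h\}$, and let $r=|J|=q^{o(1)}$. Take the Lagrange polynomial that equals $(-1)^s$ at the integers $s$ within distance $h$ of $|z|/2$. Evaluating it at $z\cdot v$ gives a function of degree at most $2h$ in $v$,

$$P_z(v)=\sum_{j\in J}c_j(z)\chi_j(v).$$

By Hoeffding's inequality, for each $z$ we have $P_z(v)=\chi_z(v)$ for all but a fraction $2e^{-2d^{1/3}}$ of the $v$. The Lagrange formula bounds $|P_z(v)|$, and hence $|c_j(z)|$, by $(2h+1)(2d)^{2h}=q^{o(1)}$.

### C.2 The targets

Let $W$ be a $q\times q$ skew-symmetric matrix with zero diagonal, entries $\pm1$ elsewhere, and $WW^\top=(q-1)I$. Such matrices arise from $W=(0)$ by the classical doubling step

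$$W\mapsto\begin{pmatrix}W&W+I\\W-I&-W\end{pmatrix}.$$

An input is a tuple $x=(a,z,j,t)$ with independent coordinates. The coordinates $a\in[q]$, $j\in J$ and $t\in\{\pm1\}$ are uniform. The coordinate $z\in\{0,1\}^d$ has law

$$\nu(z)=\frac{1-\mathbf 1_J(z)/r}{q-1}.$$

We call $(a,z,j)$ the *cell* of $x$. For $g\in[q]$ and $v\in\{0,1\}^d$, define

$$f_{g,v}(x)=W_{ga}\chi_z(v)+\mathbf 1\{a=g\}\,t\,\chi_j(v).$$

Exactly one term is nonzero, so these $q^2$ functions are binary.

They are also orthonormal. In an inner product, the cross terms vanish because $\mathbb Et=0$. For $g\ne g'$, the remaining terms vanish because the rows of $W$ are orthogonal and the indicators are disjoint. For $g=g'$, the inner product is the mean of $\chi_z(v)\chi_z(v')$ under $(1-1/q)\nu+q^{-1}\mathrm{Unif}(J)$. This mixture is the uniform law on $\{0,1\}^d$.

### C.3 The kernel

Define features indexed by $[q]\times J$, and a kernel, by

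$$\phi(x)_{g',j'}=W_{g'a}c_{j'}(z)+t\,\mathbf 1\{(g',j')=(a,j)\},$$

$$K(x,x')=\phi(x)\cdot\phi(x')+\mathbf 1\{x\text{ and }x'\text{ share a cell}\}.$$

Take $\delta=q^{-8}$. For large $d$, both $K(x,x)$ and $\|\phi(x)\|_1$ are at most $q^2$. So every dataset is $(1+q^{10})$-regular.

For the target $f_{g,v}$, put $\theta_{g',j'}=\mathbf 1\{g'=g\}\chi_{j'}(v)$. Then

$$f_{g,v}(x)=\theta\cdot\phi(x)+W_{ga}\big(\chi_z(v)-P_z(v)\big).\tag{16}$$

The last term depends only on the cell, and there are $q^2r$ cells. The squared RKHS norm of the target is therefore at most $q^{2+o(1)}\le q^3$.

Compare the KRR objective at its minimizer with its value at the target. Every training residual is then at most $\sqrt{\delta q^3}=q^{-5/2}$ in size. The fitted function is $\hat\theta\cdot\phi$ plus a function of the cell that vanishes on unsampled cells.

Suppose that, for each pair $(a,j)$, the dataset contains both points of some cell $(a,z,j)$. At these two points the labels differ by $2\theta_{a,j}$, and the fitted values differ by $2\hat\theta_{a,j}$. Hence $\|\hat\theta-\theta\|_\infty\le q^{-5/2}$. On every unsampled cell, it follows that

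$$|\hat f(x)-\theta\cdot\phi(x)|\le q^{-1/2}.$$

By (16), the sign of $\hat f(x)$ is correct there whenever $P_z(v)=\chi_z(v)$.

### C.4 Counting samples

Let $n_0=\lceil16rdq^{3/2}\rceil=q^{3/2+o(1)}$, and take any sample size between $n_0$ and $8n_0$. With probability $1-o(1)$, the dataset contains a sample of Poisson size with mean $n_0/2$.

In that sample, the points with $z\notin J$ appear independently, each with probability at least $2d/\sqrt q$. There are at least $q/2$ such $z$. A given pair $(a,j)$ therefore has no complete cell with probability at most

$$(1-4d^2/q)^{q/2}\le e^{-2d^2}.$$

A union bound over the $qr$ pairs shows that the supposition of Section C.3 holds with probability $1-o(1)$.

The test cell has been sampled with probability at most $16n_0/(q^2r)=o(1)$. So the average advantage over the $q^2$ targets is $1-o(1)$. By Markov's inequality, at least half of the targets have advantage $1-o(1)$.

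### C.5 All sample sizes

Given $n\ge2n_0$, choose a power of two $M$ with $2n_0\le n/M<4n_0$. Take $M$ equally likely copies of the domain, with a block-diagonal kernel. Multiply the targets on the copies by the rows of an $M\times M$ Hadamard matrix. This gives $Mq^2$ binary orthonormal targets, and every dataset is still $(1+q^{10})$-regular.

KRR acts separately on each copy. With probability $1-o(1)$, the copy containing the test point holds between $n_0$ and $8n_0$ samples. The average advantage is therefore again $1-o(1)$, and at least

$$Mq^2/2\ge nq^{1/2-o(1)}$$

targets have advantage $1-o(1)$.

For the first claim of Theorem 3, take the largest $q$ with $1+q^{10}\le L$. For large $L$, we then have $2n_0\le L\le n$ and $q^{1/2-o(1)}\ge L^{1/21}$. For the second claim, take the largest $q$ with $2n_0\le n$. Then $q=n^{2/3-o(1)}$, and the number of targets is $n^{4/3-o(1)}$. ∎
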